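# Constant-Memory Bundle Methods with Linear Convergence on Strongly Convex Piecewise Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that, in exact arithmetic and with a deterministic black box, every strongly convex piecewise smooth function can be minimized at a linear rate while storing at most a dozen vectors. The rate depends on the instance, but the number of vectors does not depend on the dimension, the number of pieces or the degeneracy of the minimizer. The same holds for convex composite functions, such as the largest eigenvalue, under nondegeneracy, strict complementarity and quadratic growth. The method uses one aggregate cut, stabilized by the variance of the cuts that form it. On the dual side, we minimize a smooth strongly convex function over an arbitrary polytope at a linear rate with the same memory, accessing the polytope only through linear optimization. Both methods modify the stabilizing term as they run. We prove that no fixed term, strongly coercive and differentiable at the origin, makes the Null Steps of the usual aggregated scheme linearly convergent on all polyhedral functions.

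**Keywords:** NonDifferentiable Optimization, Bundle methods, Frank-Wolfe method, Linear convergence

## 0. Introduction

Aggregation allows a Bundle method to converge with only two cuts [Ki83]. The known bounds are, however, sublinear: about $1/\varepsilon$ calls to the black box for a strongly convex Lipschitz function [DR17] [DG23]. In his study of general stabilizing terms, Frangioni [Fr98 - §3] pointed out the slowness of the Null Steps under the quadratic term, and suggested that another term might make them linearly convergent. Behind this lies a broader question: does linear convergence on nonsmooth functions require memory?

It does not for sharp functions, where the subgradient method suffices [Go77]. But even a polyhedral function plus a quadratic is usually not sharp. For piecewise smooth functions, the linear rates of [HL23] and [ZS25] use at least one stored vector per relevant piece; see also [LZ26] for proximal methods that keep a collection of individual cuts. With a constant number of vectors, the best result known to us is that of Davis and Jiang [DJ22]. Their randomized method locally needs $O(\log^3(1/\varepsilon))$ calls, under regularity conditions that include strict complementarity but not convexity.

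The dual picture is similar. Null Steps with two cuts are Frank-Wolfe steps, which zigzag [CC68]. The linearly convergent variants on general polytopes [LJ15] [GH16] [BS17] store a decomposition of the iterate, which may require $n+1$ vertices. Those of [GM16] [BZ17] avoid it by using the inequality description of the polytope to optimize over its faces.

We prove three results. The positive ones assume exact arithmetic and a deterministic oracle.

- **A fixed term cannot work** (Theorem 2.1). For every strongly coercive stabilizing term on $\Re^n$ that is differentiable at $0$, there is a polyhedral function on which Null Steps with the last aggregate and up to $n$ individual cuts are sublinear.
- **Frank-Wolfe needs no active set** (Theorem 3.4). A smooth convex function with quadratic growth around a unique minimizer can be minimized over any polytope at a linear rate, with linear optimization as the only access to the polytope and with constant memory. In primal terms, one tilts and scales the stabilizing term.
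- **Nonsmooth minimization needs no growing Bundle** (Theorem 5.3). One parameter-free method with constant memory converges linearly, from any starting point, on every strongly convex piecewise smooth function. It also does so on convex composite functions under nondegeneracy, strict complementarity and quadratic growth.

Several ingredients are classical. The first result adapts the zigzag argument of [CC68]. The second shrinks the feasible set, as does [GH16], uses the vertex-facet distance of [BS17], and draws exact conclusions from approximate solutions in the spirit of [Ta86]. The third uses a metric built from subgradients, an idea going back to Shor [Sh85], and the relation between variance and $\chi^2$-reweighting [DN19].

The paper is organized as follows. §1 recalls the framework and §2 gives the negative result. §3 treats polytopes, and §4 introduces stabilization by the variance. §5 verifies the hypotheses of §4 and removes the parameters. Conclusions are in §6.

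The scalar product is written $vw$, the norm is Euclidean unless indicated, and $B(y,r)$ is a closed ball. The conjugate of $D$ is $D^*$, and $e_1,\dots,e_n$ is the standard basis.

## 1. Overview of the framework

Let $\varphi:\Re^n\to\Re$ be convex. A black box returns $\varphi(y)$ and a subgradient $g(y)$, always the same one for the same $y$. The *cut* at $p$ is the minorant $\varphi(p)+g(p)(\,\cdot-p)$.

Given a current point $\bar y$, we identify the minorant $d\mapsto\varphi(\bar y)-\sigma+zd$ of $\varphi(\bar y+d)$ with the pair $(\sigma,z)$. A *stabilizing term* is a closed convex $D\ge0$ with $D(0)=0$. It defines the dual pair [Fr98 - §2]

$$(\Pi)\quad \min_d\ \varphi(\bar y+d)-\varphi(\bar y)+D(d),\qquad\qquad(\Delta)\quad\min_{(\sigma,z)}\ \sigma+D^*(-z),$$

where $(\sigma,z)$ ranges over all affine minorants.

The *master problem* restricts $(\Delta)$ to the convex hull of the Bundle. Its solution is the *aggregate*, its value is used in the stopping test, and the next trial step satisfies $-z\in\partial D(d)$. Null Steps update the Bundle and leave $\bar y$ unchanged.

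**Definition 1.1:** *a method has* constant memory *if it stores at most twelve vectors and an absolutely bounded number of scalars and counters. It* converges linearly *if its best objective value after $K$ oracle calls has error at most $Cq^K$, where $C$ and $q<1$ may depend on the instance.*

Arithmetic is exact. Apart from oracle calls, our methods handle vectors only through linear combinations and scalar products, so no information is packed into the digits of a number.

## 2. Fixed stabilizing terms

Consider Null Steps that start from the cut at $\bar y$. Each later Bundle consists of the last aggregate and at most $n$ cuts previously returned by the black box, selected by any rule. Let $(\sigma_i,z_i)$ be the $i$-th aggregate and $h_i=\sigma_i+D^*(-z_i)$.

**Theorem 2.1:** *let $D$ be a stabilizing term on $\Re^n$ that is differentiable at $0$ and strongly coercive, i.e. $D^*$ is finite. There is a polyhedral $\varphi$ with $2n+2$ pieces, minimized at $\bar y=0$, for which every such sequence satisfies $h_i^{1/i}\to1$.*

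**Proof:** take $v_0,\dots,v_n$ with zero sum, any $n$ of them linearly independent. For $\alpha>0$ put

$$\psi(y)=\max_k v_ky,\qquad \varphi=\max\{\psi,\ 2\psi-\alpha\}.$$

The black box returns a cut $(0,v_k)$ if $\psi(y)\le\alpha$, and a cut $(\alpha,2v_k)$ otherwise. There is $\delta>0$, independent of $\alpha$, such that every convex combination of at most $n$ of these slopes has norm at least $\delta$.

Since $\partial D(0)=\{0\}$, the continuous convex function $D^*$ vanishes only at $0$. Hence $\bar h=\min_{\|z\|\ge\delta}D^*(z)>0$. Choose $\eta\in(0,\delta)$ with $D^*<\bar h/2$ on $B(0,\eta)$. Then choose $\alpha<\bar h/2$ so small that all subgradients of $D$ on $\{\psi\le\alpha\}$ have norm less than $\eta$. This is possible because that set shrinks to $\{0\}$ with $\alpha$.

The values $h_i$ are nonincreasing. If their limit is positive we are done, so assume $h_i\to0$, which gives $z_i\to0$. Let $i_0$ be the first index with $\|z_{i_0}\|<\eta$. All earlier trial steps have $\psi(d)>\alpha$, so all cuts obtained so far, except the initial one, have error $\alpha$. As $z_{i_0}$ is not the initial slope, $\sigma_{i_0}>0$. Moreover $h_{i_0}<\bar h$, and therefore $\|z_i\|<\delta$ for all $i\ge i_0$.

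For such $i$ write $z_{i+1}=(1-\gamma_i)z_i+\gamma_ig$, where $g$ combines the individual cuts, so that $\|g\|\ge\delta$. Then $\gamma_i<1$ and $\gamma_i\delta\le\|z_i\|+\|z_{i+1}\|\to0$. The claim follows from $h_{i+1}\ge\sigma_{i+1}\ge(1-\gamma_i)\sigma_i>0$. ♦

The obstacle is that an unsuitable cut, once aggregated, loses its weight too slowly. The next method gives a cut permanent weight only after testing that the optimal solution can afford it.

## 3. Linear convergence on polytopes

Let $V$ be a finite set and $P=\operatorname{conv}V$, with $1\le\dim P\le m$ and diameter $\Gamma$. A deterministic oracle returns an element of $V$ minimizing a given linear function. Let $f$ be convex with $L$-Lipschitz gradient, and assume that for some $x^*\in P$ and $\mu>0$

$$f(x)\ge f(x^*)+\tfrac{\mu}{2}\|x-x^*\|^2\qquad\forall x\in P.\tag{3.1}$$

Each facet of $P$ has a *slack* $s$: the signed distance from its affine hull, measured within $\operatorname{aff}P$ and nonnegative on $P$. Let $\omega$ be the smallest positive value of $s(v)$ over all facets and all $v\in V$.

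A *copy* of $P$ is a set $Q=a+\lambda P\subseteq P$ with $0<\lambda\le1$ and $a\in(1-\lambda)P$. It is stored as one vector and one scalar. For $v\in V$ and $0<\theta<1$, *freezing* the weight $\theta$ on $v$ gives the smaller copy

$$Q[v,\theta]=a+\lambda\theta v+\lambda(1-\theta)P.$$

The procedure $\mathrm{FW}(Q)$ starts from $x_0=a+\lambda\bar v$, for a fixed $\bar v\in V$. For $i=0,\dots,T-1$ it obtains $v_i$ from the oracle at $\nabla f(x_i)$ and sets

$$x_{i+1}=(1-\gamma_i)x_i+\gamma_i(a+\lambda v_i),\qquad\gamma_i=2/(i+2).$$

It returns $x=x_T$ and $b=b_{T-1}$, where

$$b_i=\max_{k\le i}\{f(x_k)+\nabla f(x_k)(a+\lambda v_k-x_k)\}.$$

Note that $x=a+\lambda\sum_i\pi_iv_i$ with $\pi_i=2(i+1)/(T(T+1))$. The following estimate is standard [FG16].

**Lemma 3.1:** *$b\le\min_Qf$ and $f(x)-b\le2L\Gamma^2\lambda^2/T$.*

**Proof:** the first claim follows from convexity. With $C=L\Gamma^2\lambda^2$, smoothness gives

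$$f(x_{i+1})-b_i\le(1-\gamma_i)(f(x_i)-b_{i-1})+\gamma_i^2C/2,$$

where the first term is absent for $i=0$. By induction $f(x_i)-b_{i-1}\le2C/(i+2)$. ♦

The next Lemma turns approximate membership into exact membership.

**Lemma 3.2:** *if $x\in Q$, $x'\in Q[v,\theta]$ and $\|x-x'\|\le\lambda\theta\omega/2$, then $x\in Q[v,\theta/2]$.*

**Proof:** write $x=a+\lambda r$ and $x'=a+\lambda r'$. A point of $\operatorname{aff}P$ belongs to $\theta v+(1-\theta)P$ exactly when each of its slacks is at least $\theta s(v)$. So we must show $s(r)\ge\theta s(v)/2$ for each facet. If $s(v)=0$, this holds because $r\in P$. Otherwise $s(v)\ge\omega$, and

$$s(r)\ge s(r')-\theta\omega/2\ge\theta s(v)/2.\qquad ♦$$

From now on $\theta=1/(2m+2)$.

**Lemma 3.3:** *for the output $x$ of $\mathrm{FW}(Q)$, the indices $i$ with $x\in Q[v_i,\theta]$ have total weight $\sum\pi_i>1/2$.*

**Proof:** otherwise the remaining indices have weight at least $1/2$. By Carathéodory's theorem their contribution can be rewritten using at most $m+1$ of them. One of these then has weight at least $\theta$, so that $x\in Q[v_i,\theta]$, a contradiction. ♦

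```
Q = P;
repeat                                      /* one round */
   (x, b) = FW(Q);
   for each candidate v
      (x', b') = FW(Q[v, θ]);
      if( b' ≤ f(x) )
      then Q = Q[v, θ/2]; leave the for loop;
```

Figure 1: the Freezing Algorithm

In the *randomized* version the only candidate is $v_i$, with $i$ drawn in advance according to $\pi$. A round costs $2T$ oracle calls. In the *deterministic* version the candidates are $v_0,\dots,v_{T-1}$, regenerated one at a time by running $\mathrm{FW}(Q)$ again. A round costs at most $T(T+2)$ calls. Both versions have constant memory, and all their iterates lie in $P$.

**Theorem 3.4:** *assume (3.1) and let*

$$T\ge\max\Big\{2,\ 128(m+1)^2\,\frac{L\,\Gamma^2}{\mu\,\omega^2}\Big\}.$$

*The point $x$ of round $k=0,1,\dots$ satisfies*

$$f(x)-f(x^*)\le L\Gamma^2e^{-k/(6m+6)}$$

*in the deterministic version. The same bound holds in expectation in the randomized version.*

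**Proof:** we first show that $x^*\in Q$ throughout. Suppose that this holds at the start of a round and that $v$ is accepted. Applying Lemma 3.1 twice,

$$f(x')\le b'+\frac{2L\Gamma^2\lambda^2}{T}\le f(x)+\frac{2L\Gamma^2\lambda^2}{T}\le f(x^*)+\frac{4L\Gamma^2\lambda^2}{T}.$$

By (3.1) and the choice of $T$, $\|x'-x^*\|\le\lambda\theta\omega/2$. Lemma 3.2 gives $x^*\in Q[v,\theta/2]$, as required. In particular $f(x)-f(x^*)\le L\Gamma^2\lambda^2$ in every round.

A candidate with $x\in Q[v,\theta]$ passes the test, because $b'$ is a lower bound for $f$ on that set. By Lemma 3.3, a round therefore accepts a candidate with probability at least $1/2$, and always does so in the deterministic version. Acceptance multiplies $\lambda$ by $1-\theta/2$. Hence each round multiplies the expectation of $\lambda^2$ by at most $\frac12+\frac12(1-\theta/2)^2\le1-\theta/3$. ♦

The randomized version thus needs $O(mT\log(L\Gamma^2/\varepsilon))$ calls. For a 0/1 polytope in $\Re^n$ described by inequalities with coefficients in $\{0,\pm1\}$, one has $\Gamma/\omega\le n$. For matching and matroid polytopes, for example, the factor $mT$ is therefore polynomial in $n$ and $L/\mu$.

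We now return to the quantity bounded from below in Theorem 2.1.

**Corollary 3.5:** *let $\varphi$ be polyhedral, with a black box that returns finitely many distinct cuts. Let $D$ be strongly convex with Lipschitz gradient. For $T$ large enough, the deterministic Freezing Algorithm produces aggregates $(\sigma,z)$ and steps $d=\nabla D^*(-z)$ that converge geometrically to the solutions of $(\Delta)$ and $(\Pi)$.*

**Proof:** let $V$ be the set of these cuts, which we may assume is not a singleton, and let $f(\sigma,z)=\sigma+D^*(-z)$. Then $(\Delta)$ amounts to minimizing $f$ over $P$. Since $\nabla f=(1,-d)$, the oracle is the black box at $\bar y+d$.

The function $D^*$ is smooth and strongly convex, with some modulus $\mu'$. Hence

$$f(\sigma,z)-f(\sigma^*,z^*)\ge\epsilon+\tfrac{\mu'}2\|z-z^*\|^2,\qquad\epsilon=\sigma-\sigma^*-d^*(z-z^*).$$

On $P$ the quantity $\epsilon$ is nonnegative by optimality, and bounded, so it dominates a multiple of $\epsilon^2$. Since $|\sigma-\sigma^*|\le\epsilon+\|d^*\|\|z-z^*\|$, condition (3.1) follows. Theorem 3.4 and the Lipschitz continuity of $\nabla D^*$ complete the proof. ♦

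If $a=(\sigma_a,z_a)$, minimizing $f$ over $a+\lambda P$ is dual, up to a constant and a factor, to minimizing

$$\varphi(\bar y+d)+\big(D(d)+z_ad\big)/\lambda.$$

Thus the Freezing Algorithm is a sequence of two-cut runs in which the stabilizing term is tilted and scaled.

## 4. Stabilization by the variance

When the pieces are curved, old cuts become inaccurate and cannot be frozen. We need a way to obtain the effect of a very precise aggregate from a bounded number of fresh cuts.

Let $y^*$ minimize $\varphi$, with value $\varphi_*$. Scale $\varphi$ so that $\|g(y)\|\le1$ on a ball $B(y^*,R)$. We require three properties, with constants $0<\mu\le\Lambda$.

**H1)** Each $y\in B(y^*,R)$ has a *label* $g^\circ(y)\in\partial\varphi(y^*)$ with $\|g(y)-g^\circ(y)\|\le\Lambda\|y-y^*\|$.

**H2)** One of the following holds:

- (a) the labels form a finite set $G$;
- (b) $\partial\varphi(y^*)\supseteq W\cap B(0,\zeta)$ for some $\zeta\in(0,1]$, where $W=\operatorname{span}\partial\varphi(y^*)$.

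**H3)** Let $0<r\le\rho\le R/2$, and let $c\in B(y^*,\rho)$ satisfy $\varphi(c)-\varphi_*\le r$. If points $p_j\in B(c,r)$ and convex weights $w_j$ satisfy $\sum_jw_jg^\circ(p_j)=0$, then

$$\Big(\sum_jw_jg(p_j)\Big)(c-y^*)\ge\mu\|c-y^*\|^2-\Lambda\rho r.$$

The labels are used only in the analysis.

Hoffman's theorem [Ho52] bounds the distance to the solutions of a feasible linear system by a multiple of the residual, uniformly in the right-hand side. In case (a) it provides $H\ge1$ such that for every $\pi\in\Re_+^G$ there is $\pi'$ with

$$0\le\pi'\le\pi,\qquad\sum_{g\in G}\pi'_gg=0,\qquad\|\pi-\pi'\|_1\le H\Big\|\sum_{g\in G}\pi_gg\Big\|.\tag{4.1}$$

The system formed by the first two conditions is feasible, since $0$ solves it.

Set

$$\kappa=\frac\Lambda\mu,\qquad\nu=\frac1{20\kappa},\qquad\beta=\frac1{16\kappa^2},\qquad t=\frac{\mu}{8\Lambda^2}.$$

Choose a set $U$ of tilts and an integer $T$ as follows:

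- in case (a), $U=\{0\}$ and $T\ge36H^2/\nu^4$;
- in case (b), $U=\{\pm\zeta e_1,\dots,\pm\zeta e_n\}$ and $T\ge144n^2/(\zeta^4\nu^2)$.

Put $J=|U|T$ and $N=\lceil T^2/(\beta\nu^2)\rceil$. For cuts $\ell_1,\dots,\ell_J$, let

$$M(y)=\frac1J\sum_j\ell_j(y),\qquad S(y)=\Big(\frac1J\sum_j\big(\ell_j(y)-M(y)\big)^2\Big)^{1/2}$$

be their mean and standard deviation.

```
⟨ choose y and ρ ⟩;
repeat
   1. N times: y = y − ρ √(β/N) g(y);
      c = the best of the N points evaluated;
   2. s = νρ/(2T);
      for each u in U
         p = c;
         T times: ⟨ generate the cut at p ⟩; p = p − s (g(p) − u);
   3. τ = 2Λρ²/ν;
      y = argmin { M(y) + S(y)²/(2τ) + ‖y − c‖²/(2t) };
   4. ρ = ρ √(1 − β);
```

Figure 2: the Variance Algorithm

Step 3 minimizes the single aggregate cut $M$ plus a convex quadratic stabilization. The variance term keeps the cuts nearly equal, and so keeps the step close to the kinks they reveal. The cuts need not be stored.

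**Lemma 4.1:** *Steps 2 and 3 can be executed with constant memory and at most $J(J+1)$ calls.*

**Proof:** write $\ell_j(c+d)=b_j+g_jd$, and let $\bar b$ and $\bar g$ be the means. Step 3 is the positive definite system

$$\Big(\frac It+\frac A\tau\Big)d=-\bar g-\frac1\tau\Big(\frac1J\sum_jb_jg_j-\bar b\,\bar g\Big),\qquad Ad=\frac1J\sum_j(g_jd)g_j-(\bar gd)\bar g.$$

Step 2 generates the same cuts whenever it is restarted from $c$. One pass accumulates $\bar g$ and the right-hand side, and each further pass gives a product with $A$.

Since $\operatorname{rank}A\le J-1$, the matrix has at most $J$ distinct eigenvalues. The conjugate gradient method [HS52], started at $0$, therefore solves the system with at most $J$ products. It needs four vectors besides $c$, $p$, $g(p)$ and $\bar g$. ♦

Consider now an iteration that starts with

$$\|y-y^*\|^2\le(1-\beta)\rho^2,\qquad 0<\rho\le\min\Big\{\frac R2,\ \frac{\nu}{8\Lambda T}\Big\}.\tag{4.2}$$

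**Lemma 4.2:** *under (4.2), $\|c-y^*\|\le\rho$ and $\varphi(c)-\varphi_*\le s$. All points of Step 2 lie in $B(c,\nu\rho)\subseteq B(y^*,2\rho)$.*

**Proof:** let $\gamma=\rho\sqrt{\beta/N}$. A move in Step 1 changes $\|y-y^*\|^2$ by at most $\gamma^2-2\gamma(\varphi(y)-\varphi_*)$. Since $N\gamma^2=\beta\rho^2$, all iterates remain in $B(y^*,\rho)$. Summation gives $\varphi(c)-\varphi_*\le\rho^2/(2N\gamma)\le s$. Each run in Step 2 makes $T$ moves of length at most $2s$, and $2sT=\nu\rho$. ♦

Let $p_j$, $g_j$ and $g_j^\circ$ be the points, subgradients and labels of Step 2. By H1 and (4.2),

$$\|g_j-g_j^\circ\|\le2\Lambda\rho\le1/T,\qquad4\Lambda\rho^2\le s.\tag{4.3}$$

The mean of the labels is small, but it need not tend to zero with $\rho$. The central fact is that a slight change of the weights cancels it exactly.

**Lemma 4.3:** *under (4.2), there are convex weights $w_j$ such that*

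$$\sum_jw_jg_j^\circ=0,\qquad J\sum_j(w_j-1/J)^2\le\nu^2.$$

**Proof:** *Case (a).* Since $g_j(p_j-c)\ge\varphi(p_j)-\varphi(c)\ge-s$, each move increases $\|p-c\|^2$ by at most $3s^2$. The total displacement is $-sT\bar g$, so $\|\bar g\|\le\sqrt{3/T}$. By (4.3), the mean label has norm at most $3/\sqrt T$.

Apply (4.1) to the frequencies $\pi$ of the labels, and put $x_j=\pi'_{g_j^\circ}/\pi_{g_j^\circ}\in[0,1]$. The mean of these numbers satisfies

$$\bar x\ge1-3H/\sqrt T\ge1-\nu^2/2.$$

The weights $w_j=x_j/(J\bar x)$ cancel the labels. As $x_j^2\le x_j$,

$$J\sum_j(w_j-1/J)^2=J\sum_jw_j^2-1\le1/\bar x-1\le\nu^2.$$

*Case (b).* Let $\Pi$ be the orthogonal projector onto $W$. Fix a tilt $u$, number the points of its run $p_1=c,\dots,p_{T+1}$, and put $q_j=\Pi(p_j-y^*)$. By H2(b),

$$\zeta\|q_1\|\le\varphi(c)-\varphi_*\le s.$$

Also $\Pi u\in\partial\varphi(y^*)$, and $\|g_j-\Pi g_j\|\le\|g_j-g_j^\circ\|$. Monotonicity of $\partial\varphi$ and (4.3) give

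$$(g_j-u)q_j=(g_j-\Pi u)(p_j-y^*)-(g_j-\Pi g_j)(p_j-y^*)\ge-4\Lambda\rho^2\ge-s.$$

Hence $\|q_{j+1}\|^2\le\|q_j\|^2+6s^2$, and so $\|q_{T+1}-q_1\|\le2s/\zeta+s\sqrt{6T}$. The mean label of this run is therefore $\Pi u+\epsilon_u$, where $\epsilon_u\in W$ and

$$\|\epsilon_u\|\le\frac2{\zeta T}+\sqrt{\frac6T}+\frac1T\le\frac6{\zeta\sqrt T}\le\alpha:=\frac{\zeta\nu}{2n}.$$

For $x\in W$, give weight $(1\pm x_i)/J$ to each cut of the run with tilt $\pm\zeta e_i$. These weights sum to one, and

$$\sum_jw_jg_j^\circ=\bar\epsilon+\frac\zeta nx+Ex,\qquad Ex=\frac1{2n}\sum_ix_i(\epsilon_{\zeta e_i}-\epsilon_{-\zeta e_i}),$$

where $\bar\epsilon\in W$ is the mean of the $\epsilon_u$. The map $E$ takes $W$ into $W$ and has norm at most $\alpha\le\zeta/(2n)$. So the sum vanishes for some $x\in W$ with $\|x\|\le2n\alpha/\zeta=\nu$. For this $x$ the weights are positive, and $J\sum_j(w_j-1/J)^2=\|x\|^2/n\le\nu^2$. ♦

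The algorithm never computes these weights. We show that Step 3 does almost as well as if it knew them.

**Theorem 4.4:** *assume H1-H3, and let $(y_0,\rho_0)$ satisfy (4.2). After $k$ iterations of the Variance Algorithm,*

$$\varphi(y_k)-\varphi_*\le\|y_k-y^*\|\le\rho_0\Big(1-\frac1{16\kappa^2}\Big)^{k/2}.$$

*Each iteration uses constant memory and at most $N+J(J+1)$ calls.*

**Proof:** the first inequality holds because $\|g\|\le1$, and the cost is given by Lemma 4.1. It remains to show that an iteration preserves (4.2).

Take $w$ from Lemma 4.3, and let $\ell=\sum_jw_j\ell_j$, with slope $z$. Since the labels cancel, $\|z\|\le2\Lambda\rho$. The Cauchy-Schwarz inequality gives

$$|\ell(y)-M(y)|\le\nu S(y)\qquad\forall y.\tag{4.4}$$

Put $\Psi=M+S^2/(2\tau)$. From (4.4) and $\nu S\le S^2/(2\tau)+\tau\nu^2/2$,

$$\Psi(y)\ge\ell(y)-\nu\Lambda\rho^2\qquad\forall y.\tag{4.5}$$

At $y^*$ there is a reverse inequality. Because $g_j^\circ\in\partial\varphi(y^*)$,

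$$\varphi_*\ge\ell_j(y^*)=\varphi(p_j)-g_j(p_j-y^*)\ge\varphi_*+(g_j^\circ-g_j)(p_j-y^*)\ge\varphi_*-4\Lambda\rho^2.$$

Thus $S(y^*)\le2\Lambda\rho^2$, and (4.4) yields

$$\Psi(y^*)\le\ell(y^*)+3\nu\Lambda\rho^2.\tag{4.6}$$

Let $y^+$ be the result of Step 3. Its objective is $1/t$-strongly convex, so

$$\Psi(y^+)+\frac{\|y^+-c\|^2}{2t}+\frac{\|y^+-y^*\|^2}{2t}\le\Psi(y^*)+\frac{\|c-y^*\|^2}{2t}.$$

By (4.5), the first two terms add up to at least $\ell(c)-t\|z\|^2/2-\nu\Lambda\rho^2$. Together with (4.6), this gives

$$\|y^+-y^*\|^2\le\|c-y^*\|^2-2t\,z(c-y^*)+t^2\|z\|^2+8t\nu\Lambda\rho^2.$$

By Lemma 4.2, H3 applies with $r=\nu\rho$. Since $2t\mu\le1$, we obtain

$$\|y^+-y^*\|^2\le\big(1-2t\mu+4t^2\Lambda^2+10t\nu\Lambda\big)\rho^2=(1-2\beta)\rho^2\le(1-\beta)^2\rho^2.$$

This is (4.2) for the new radius $\rho\sqrt{1-\beta}$. ♦

With the smallest admissible $T$, the number of calls needed to halve the bound is polynomial in $\kappa$ and $H$ in case (a), with no other dependence on $n$ or $|G|$. In case (b) it is polynomial in $\kappa$, $n$ and $1/\zeta$.

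## 5. Extensions and special cases

We verify H1-H3 for two classes of convex functions. Both are invariant under positive scaling, so we may assume $\|g\|\le1$ near $y^*$. Note that $\Lambda$ may always be increased, and $\mu$, $\zeta$ and $R$ decreased.

Call $\varphi$, with its black box, *piecewise smooth* if a neighbourhood of $y^*$ is partitioned into finitely many sets on each of which $g$ is Lipschitz. The sets are unknown and may have any shape. An example is a finite maximum of functions with locally Lipschitz gradients, when the black box returns the gradient of an active one.

**Observation 5.1:** *a strongly convex piecewise smooth function satisfies H1, H2(a) and H3.*

**Proof:** let $\Lambda_0$ be a common Lipschitz constant. Choose $R$ so that every set meeting $B(y^*,R)$ has $y^*$ in its closure. Label its points with the limit of $g$ at $y^*$ along that set. This limit belongs to $\partial\varphi(y^*)$, which gives H1 and H2(a).

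Let $\mu$ be the modulus of strong convexity. In the situation of H3,

$$\begin{aligned}\sum_jw_jg_j(c-y^*)&=\sum_jw_j(g_j-g_j^\circ)(c-y^*)\\&\ge\sum_jw_j\big(\mu\|p_j-y^*\|^2-2\Lambda_0\rho r\big)\\&\ge\mu\|c-y^*\|^2-2(\mu+\Lambda_0)\rho r.\qquad ♦\end{aligned}$$

Neither strict complementarity nor independence of the active gradients is required. In particular, this covers $(\Pi)$ whenever $\varphi$ is piecewise smooth around the solution and $D$ is strongly convex with Lipschitz gradient.

For the second class, call a convex $\varphi$ *regular composite* if, near $y^*$,

$$\varphi(y)=f_0(y)+\max_{v\in C}vF(y),\qquad F(y^*)=0,$$

where $f_0$ and $F$ are $C^2$, the set $C$ is compact and convex with nonempty interior, and

- $F'(y^*)$ is onto (nondegeneracy);
- $0\in\operatorname{ri}\partial\varphi(y^*)$ (strict complementarity);
- $\varphi(y)\ge\varphi_*+\mu\|y-y^*\|^2$ near $y^*$, for some $\mu>0$ (quadratic growth).

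This representation is that of [Sh03]. It is available for finite maxima of $C^2$ functions and for the largest eigenvalue of an affine symmetric matrix function. The three conditions are additional assumptions, and strong convexity is not required.

**Observation 5.2:** *a regular composite function satisfies H1, H2(b) and H3, for any black box.*

**Proof:** let $\mathcal L(y,v)=f_0(y)+vF(y)$. By Danskin's formula, the subgradients of $\varphi$ at $y$ are the gradients $\nabla_y\mathcal L(y,v)$ at the maximizing $v$. Write $g(y)=\nabla_y\mathcal L(y,v(y))$ and set $g^\circ(y)=\nabla_y\mathcal L(y^*,v(y))$. Every $v\in C$ is a maximizer at $y^*$, so H1 holds. Strict complementarity gives H2(b), with $W=\operatorname{range}F'(y^*)^T$.

By nondegeneracy there is a unique $v^*$ with $\nabla_y\mathcal L(y^*,v^*)=0$. Let $A=\nabla^2_{yy}\mathcal L(y^*,v^*)$. On the manifold $\{F=0\}$, whose tangent space at $y^*$ is $W^\perp$, we have $\varphi=\mathcal L(\cdot,v^*)$. Quadratic growth therefore gives $dAd\ge2\mu\|d\|^2$ on $W^\perp$. Consequently

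$$dAd\ge2\mu\|d\|^2-(2\mu+3\|A\|)\,\|d\|\,\|\Pi d\|\qquad\forall d.$$

In the situation of H3, cancellation of the labels forces $\sum_jw_jv(p_j)=v^*$. Hence $\sum_jw_jg_j=\nabla_y\mathcal L(c,v^*)+O(r)$. For $d=c-y^*$ and $R$ small enough,

$$\nabla_y\mathcal L(c,v^*)\,d\ge dAd-\mu\|d\|^2.$$

Finally $\zeta\|\Pi d\|\le\varphi(c)-\varphi_*\le r$. These estimates give H3 for a sufficiently large $\Lambda$. ♦

It remains to dispense with the constants and with the need for a good starting point.

**Theorem 5.3:** *in exact arithmetic and with a deterministic black box, there is one deterministic method with constant memory and no parameters that converges linearly, from any starting point, on*

- *every strongly convex piecewise smooth function;*
- *every regular composite convex function.*

**Proof:** in both cases the minimizer is unique. The normalized subgradient method with step lengths $1/i$, which stays put if $g=0$, converges to a minimizer whenever one exists [CL93]. After finitely many such steps, (4.2) therefore holds for any prescribed admissible $\rho_0$.

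A *trial* consists of a number of these preliminary steps followed by the Variance Algorithm. It is specified by that number, by $T$, by the choice between (a) and (b), and by positive rational values of $\Lambda$, $\mu$, $\zeta$, $\rho_0$ and the scaling factor. Every trial is well defined, even with wrong parameters. Enumerate the trials. By Observations 5.1 and 5.2 and Theorem 4.4, one of them, say trial $i_*$, converges linearly.

At stage $l=1,2,\dots$, run each trial $i\le l$ afresh for $\lfloor2^l/i^2\rfloor$ calls. Between runs, retain only the starting point and the best point found. The first $l$ stages cost less than $2^{l+2}$ calls. Hence, after a large enough number $K$ of calls, trial $i_*$ has had a run of at least $\lfloor K/(8i_*^2)\rfloor$ calls. The best value thus converges linearly in $K$. ♦

The same schedule, with $T=2^i$ in trial $i$, removes the need to know $L$, $\mu$, $\Gamma$ and $\omega$ in §3. The cost is a factor $O(\log^2T)$ in the number of calls.

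## 6. Conclusions

The suggestion in [Fr98] fails for fixed stabilizing terms of the kind considered in §2, but succeeds once the term may depend on the cuts. On polyhedral functions, tilting and scaling a smooth strongly convex term gives linear convergence of both the primal point and its dual certificate. On strongly convex piecewise smooth functions, and on regular composite ones, the variance of the cuts gives linear convergence of the objective value. In all these cases a fixed number of vectors suffices.

Our constants are large, and we make no claim of practical efficiency. Exact arithmetic matters in Lemma 4.1, since the condition number of the linear system may grow like $\rho^{-2}$; we have not given a finite-precision analysis. We also leave open the case of degenerate piecewise smooth functions that have quadratic growth but are not strongly convex.
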